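# Tight Bounds for Average Latency in Single-Target Oblivious Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study oblivious routing of splittable traffic in an undirected network with $n$ nodes, where a link with load $x$ has latency $r_e x^{p-1}$ for a fixed $p>1$. The objective is the total latency $\sum_e r_e(\mathrm{load}(e))^p$. For linear latencies ($p=2$) and a single target, Harsha, Hayes, Narayanan, Räcke and Radhakrishnan placed the best competitive ratio between $\Omega(\sqrt{\log n})$ and $O(\log n)$.

We show that for every fixed $p>1$ the best single-target ratio, in the worst case over networks, is $\Theta((\log n)^{\max\{1,p/2\}})$. For linear latencies it is therefore $\Theta(\log n)$.

The upper bound extends to any prescribed set of $k$ targets at an additive loss of $O(\log^p k)$. For linear latencies our scheme is ordinary electrical routing, which does not need to know the targets. It thus remains $O(\log n)$-competitive for as many as $2^{O(\sqrt{\log n})}$ targets.

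## 1 Introduction

An oblivious routing scheme commits to a flow for every source and target before it sees any traffic. Its competitive ratio measures the price of this commitment against a routing chosen with full knowledge of the demands.

Harsha et al. [8] investigated this price for average latency. They assumed that the latency of a link is proportional to its load and that all requests have the same target. Their main theorem says that the *naïve* algorithm, which sends every request as an electrical current, is $O(\log n)$-competitive. For arbitrary oblivious algorithms they proved a lower bound of $\Omega(\sqrt{\log n})$. They asked about the gap between these bounds, about several targets, and about other $\ell_p$-norms of the loads.

In this paper the latency of a link $e$ with load $x$ is $r_ex^{p-1}$, so the total latency is $\sum_e r_e(\mathrm{load}(e))^p$. We extend the theorem of [8] to every exponent and to many targets, and we close the gap.

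MAIN THEOREM. *Fix $p>1$, and consider splittable routing in undirected $n$-node networks with latency functions $r_ex^{p-1}$. All constants below depend only on $p$.*

*(a) For every network and every set of $k$ targets, there is an oblivious algorithm for requests to these targets whose competitive ratio for average latency is*
$$O\big((\log n)^{\max\{1,p/2\}}+(\log k)^p\big).$$
*For $p=2$ the naïve algorithm attains this bound, $O(\log n+\log^2k)$, for all target sets at once.*

*(b) For every $n$ there is a network with a single target on which every oblivious algorithm has competitive ratio $\Omega((\log n)^{\max\{1,p/2\}})$.*

By (b), the order $\log n$ in the theorem of [8] cannot be lowered by any choice of algorithm. By (a), the same guarantee holds for all $1<p\le2$ and for up to $2^{O((\log n)^{1/p})}$ targets. The table compares our bounds with the best earlier bounds for general networks that we know of.

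| Setting | Earlier | This paper |
|---|---|---|
| one target, $p=2$ | $\Omega(\sqrt{\log n})$ and $O(\log n)$ [8] | $\Theta(\log n)$ |
| one target, $1<p<2$ | $O(\log^pn)$ [4, 6] | $\Theta(\log n)$ |
| one target, $p>2$ | $O(\log^pn)$ [4, 6] | $\Theta(\log^{p/2}n)$ |
| $k$ targets, $p=2$ | $O(\log n\cdot\min\{k,\log n\})$, from [4, 8] | $O(\log n+\log^2k)$ |

For $p\neq2$ the algorithm in (a) is electrical routing with modified conductances. We obtain these from a fixed point theorem and make no claim about the time needed to find them.

**Proof Techniques.** We split each current into two parts. The first carries the traffic to the target set, viewed as one grounded node. The second redistributes it among the targets, and loses only a factor $O(\log k)$ in the $\ell_p$-norm.

The first part can be written as a time integral of a product of two heat kernel gradients. Taking absolute values costs roughly $\sqrt{\log n}$ for each gradient. However, once the targets are grounded, all demands have the same sign, and only one of the two absolute values is needed. We turn this saving into an $\ell_p$ bound by interpolation when $p\le2$ and by a square function estimate when $p>2$ (Section 3).

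The lower bound (Section 4) starts from the graph of [8], a hypercube joined to a target. We give the $i$-th direction of the cube a resistance proportional to $i^{-p}$, and we bias the demand in that direction by a random amount with variance about $1/i$. An algorithm that sees the biases can remove them one at a time, starting with the cheap directions. An oblivious algorithm pays heavily whichever directions it uses.

### 1.1 Related Work.

For arbitrary source-target pairs, Englert and Räcke [4] obtained competitive ratio $O(\log n)$ for the $\ell_p$-norm of the loads, which is $O(\log^pn)$ for our cost. They also proved a lower bound of $\Omega(\log n/\log\log n)$ for the norm in their general multi-commodity model. Our theorem shows that a single target is strictly easier: in terms of the norm, its ratio is $\Theta((\log n)^{\max\{1/p,1/2\}})$.

Electrical routing on expanders was analyzed in [5, 9, 10]. On general graphs, its all-pairs ratio for the $\ell_2$-norm is $O(\log^2n)$ by the localization theorem of Schild, Rao and Srivastava [12]. Gurel-Gurevich, Nachmias and Sachdeva [7] improved this to $O(\log n)$, which is tight [5]. Goranci, Henzinger, Räcke and Sricharan [6] then showed that, for every $p$, suitably chosen conductances give ratio $O(\log n)$ for the $\ell_p$-norm. Their bound corresponds to the case $k=n$ of part (a).

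Our upper bound borrows three ideas.

- Controlling heat kernel gradients by the dissipation of entropy is the method of [7].
- Choosing conductances by Brouwer's theorem is the method of [6].
- For $p>2$ we need a bound on the Riesz transform. Its proof is the obstacle argument of Ouyang, Spector and Stockdale [11], which was carried to manifolds by Chen, Jiang, Li and Li [2] and to graphs by Wang [13]. We include the finite version that we use and claim no novelty for it.

## 2 Model and statement of results.

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ vertices and positive resistances $R=\langle r_e:e\in E\rangle$. We fix $p>1$ and put
$$q=\frac p{p-1},\qquad \gamma=\max\{1,p/2\}.$$
The letter $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $p$. Every edge has an arbitrary reference orientation $e=(v,w)$.

**Definition 2.1. (Flow, routing, cost)** *A unit flow from $i$ to $t$ is a function $f:E\to\mathbb R$ whose net outflow is $1$ at $i$, $-1$ at $t$ and $0$ elsewhere. Equivalently,*
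$$\sum_{e=(v,w)}f[e]\,(g(v)-g(w))=g(i)-g(t)\quad\text{for all } g:V\to\mathbb R.\tag{2.1}$$
*A routing for a nonempty target set $T\subseteq V$ consists of a unit flow $f_{it}$ from $i$ to $t$ for each $t\in T$ and $i\ne t$. Under demands $D=\langle D_{it}\ge0\rangle$, the load of $e$ is $\mathrm{load}(e)=\sum_{i,t}D_{it}|f_{it}[e]|$, and the cost is $\sum_er_e(\mathrm{load}(e))^p$.*

We write $\mathrm{OPT}(G,R,D)$ for the least cost of a routing under $D$.

**Oblivious algorithms:** An oblivious algorithm chooses one routing from $G$, $R$ and $T$ alone. Its competitive ratio is the supremum, over nonzero $D$, of its cost divided by $\mathrm{OPT}(G,R,D)$. Randomization does not help, since by convexity replacing random flows with their means does not increase the expected cost.

**Electrical algorithms:** Given conductances $c_e>0$, the unit current from $i$ to $t$ is the unique unit flow of the form $f[e]=c_e(g(v)-g(w))$. Let $\mathrm{ELEC}_c(G,R,D)$ be the cost of routing by these currents. The cost is still measured with the given $r_e$. For $p=2$, the naïve algorithm of [8] is the choice $c_e=1/r_e$.

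The two parts of the Main Theorem now read as follows.

THEOREM 2.2. *For all $G$, $R$ and $T$ with $|T|=k$, there are conductances $c$ such that every demand $D$ with targets in $T$ satisfies*
$$\mathrm{ELEC}_c(G,R,D)\le C\big(\ln^\gamma(1+n)+\ln^p(1+k)\big)\cdot\mathrm{OPT}(G,R,D).$$
*For $p=2$ one may take $c_e=1/r_e$.*

THEOREM 2.3. *For every $n\ge2$ there is an $n$-vertex graph with unit resistances and a single target on which every oblivious algorithm has competitive ratio $\Omega(\log^\gamma n)$.*

Besides Brouwer's theorem, we use two classical facts. Both are stated for finite sets with positive weights.

**Fact 2.4. (Interpolation [1, Chapter 1])** *Let $W$ be a linear operator and let $1<\rho<2$.*

*(a) (Riesz–Thorin) With complex scalars, $\|W\|_{\rho\to\rho}^\rho\le\|W\|_{1\to1}^{2-\rho}\,\|W\|_{2\to2}^{2(\rho-1)}$.*

*(b) (Marcinkiewicz) Suppose $\|W\|_{2\to2}\le1$, and the set $\{|W\varphi|>\tau\}$ has weight at most $4\|\varphi\|_1/\tau$ for all $\varphi$ and all $\tau>0$. Then $\|W\|_{\rho\to\rho}$ is bounded in terms of $\rho$ alone.*

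**Fact 2.5. (Maximal ergodic theorem [3, Section VIII.7])** *Let $(P_s)_{s\ge0}$ be a continuous semigroup of contractions of both $L_1$ and $L_\infty$. Put $\varphi^*=\sup_{u>0}|u^{-1}\int_0^uP_s\varphi\,ds|$. For $1<\rho<\infty$ we have $\|\varphi^*\|_\rho\le C_\rho\|\varphi\|_\rho$, where $C_\rho$ depends only on $\rho$.*

## 3 Electrical routing is good enough

We first normalize the flows and split the currents into their two parts. We then state two lemmas, deduce Theorem 2.2 from them, and finally prove them.

**Normalization.** Let $m$ be a strictly positive probability vector on $E$, to be chosen later. Define
$$\kappa_e=(m_e/r_e)^{1/p},\qquad c_e=\kappa_e^2/m_e,\qquad \mu_v=\sum_{e\ni v}m_e .$$
Then $\sum_v\mu_v=2$. When $p=2$, we have $c_e=1/r_e$ for every $m$.

Norms and inner products of functions on $E$ are weighted by $m$. We represent a flow $f$ by its *normalized flow* $F(e)=f[e]/\kappa_e$, so that $\|F\|_p^p=\sum_er_e|f[e]|^p$. For $g:V\to\mathbb R$ and $e=(v,w)$, let
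$$\nabla g(e)=\frac{\kappa_e}{m_e}(g(v)-g(w)).$$
Condition (2.1) becomes $\langle F,\nabla g\rangle=g(i)-g(t)$, and the normalized currents are exactly the gradients. Let $\Pi$ be the orthogonal projection onto the gradients. If $F$ is any normalized unit flow from $i$ to $t$, then $\Pi F$ is the normalized unit current from $i$ to $t$.

**The two parts.** Let $X_0=V\setminus T$ and $X_1=T$. Let $H_0$ extend a function on $X_0$ by zero. Let $H_1$ extend a function on $X_1$ to the function on $V$ that is harmonic on $X_0$ for the conductances $c$. Both matrices have nonnegative entries, and $H_j\mathbf 1\le\mathbf 1$. Put $\nabla_j=\nabla H_j$. Harmonicity says that
$$\langle\nabla_1g,\nabla\varphi\rangle=0\quad\text{whenever }\varphi\text{ vanishes on }T.\tag{3.1}$$
Every function on $V$ has the form $H_0g_0+H_1g_1$. Hence $\Pi=\Pi_0+\Pi_1$, where $\Pi_j$ is the orthogonal projection onto the range of $\nabla_j$. (If $T=V$, the part $j=0$ is zero.)

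**Heat kernels.** Fix $j\in\{0,1\}$; we omit it from some of the notation. Give $x\in X_j$ the weight $\nu_x=\sum_v\mu_v(H_j\mathbf 1_x)(v)>0$. These weights sum to at most $2$, and $\nu_x=\mu_x$ when $j=0$. Norms and adjoints on $X_j$ refer to $\nu$. Let
$$L=\nabla_j^*\nabla_j,\qquad P_s=e^{-sL},\qquad h_s^x=H_jP_s(\mathbf 1_x/\nu_x).$$
For $y\in X_j$ we have, using (3.1) when $j=1$,
$$\nu_y(Lg)(y)=\langle\nabla H_jg,\nabla\mathbf 1_y\rangle=\sum_{e=\{y,w\}}c_e\big(g(y)-(H_jg)(w)\big).$$
So $L$ has nonpositive off-diagonal entries and $L\mathbf 1\ge0$. Consequently $P_s$ has nonnegative entries and $P_s\mathbf 1\le\mathbf 1$. Being self-adjoint, $P_s$ contracts both $L_1$ and $L_\infty$.

It follows that $h_s^x\ge0$ and $\sum_v\mu_vh_s^x(v)=(P_s\mathbf 1)(x)\le1$. The definitions also give
$$H_jP_sa=\sum_x\nu_x\,a(x)\,h_s^x,\qquad (P_s\nabla_j^*F)(x)=\langle\nabla h_s^x,F\rangle.\tag{3.2}$$
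For $e=(v,w)$ let $\sigma_s^x(e)=2+h_s^x(v)+h_s^x(w)$, so that
$$\sum_em_e\sigma_s^x(e)\le3.\tag{3.3}$$
The quantities we need to control are
$$I_j(e)=\int_0^\infty\sum_{x\in X_j}\nu_x\frac{|\nabla h_s^x(e)|^2}{\sigma_s^x(e)}\,ds,$$
$$N_j(e,e')=\int_0^\infty\sum_{x\in X_j}\nu_x|\nabla h_s^x(e)|\,|\nabla h_s^x(e')|\,ds,\qquad J_j(e)=\sum_{e'}m_{e'}N_j(e,e').$$
Put $\lambda_0=\ln(1+n)$ and $\lambda_1=\ln(1+k)$.

LEMMA 3.1. *There is a choice of $m$ for which $I_j(e)+J_j(e)\le12\lambda_j$ for all $e\in E$ and $j\in\{0,1\}$.*

Fix such an $m$. It does not depend on the demands. Let $N_j$ act by $(N_jF)(e)=\sum_{e'}m_{e'}N_j(e,e')F(e')$. This kernel is symmetric and nonnegative with row sums $J_j(e)$, so Schur's test gives
$$\|N_j\|_{\rho\to\rho}\le12\lambda_j\qquad(1\le\rho\le\infty).\tag{3.4}$$

Given $D$, let $F_{it}$ be the normalized unit flows of an optimal routing, and put
$$F=\sum_{i,t}D_{it}F_{it},\qquad \bar F=\sum_{i,t}D_{it}|F_{it}|,\qquad \Lambda_j=\sum_{i,t}D_{it}|\Pi_jF_{it}|.$$
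Then $\|F\|_p^p\le\|\bar F\|_p^p=\mathrm{OPT}$.

LEMMA 3.2. $\|\Lambda_0\|_p^p\le C\lambda_0^\gamma\|F\|_p^p$.

The theorem follows quickly from these lemmas. Since $\Pi=\Pi_0+\Pi_1$,
$$\mathrm{ELEC}_c^{1/p}\le\|\Lambda_0\|_p+\|\Lambda_1\|_p.$$
Lemma 3.2 bounds the first term. For the second, the spectral theorem gives
$$\Pi_j=2\int_0^\infty\nabla_jP_sP_s\nabla_j^*\,ds.\tag{3.5}$$
By (3.2), this says that
$$\Pi_1F_{it}=2\int_0^\infty\sum_{x\in X_1}\nu_x\,\langle\nabla h_s^x,F_{it}\rangle\,\nabla h_s^x\,ds .$$
Thus $|\Pi_1F_{it}|\le2N_1|F_{it}|$, and so $\Lambda_1\le2N_1\bar F$. By (3.4), $\|\Lambda_1\|_p\le24\lambda_1\mathrm{OPT}^{1/p}$. This proves Theorem 2.2, given the two lemmas.

### Proof of Lemma 3.1.

We show that the bounds hold on average for every $m$. A fixed point will then make them hold on each edge.

PROPOSITION 3.3. *For every $m$ and $j$, we have $\sum_em_eI_j(e)\le\lambda_j$ and $\sum_em_eJ_j(e)\le3\lambda_j$.*

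Assume this for the moment. Let $K$ be the compact convex set of probability vectors with all $m_e\ge1/(3|E|)$, and let
$$b_e(m)=\sum_{j=0}^1\frac{I_j(e)+J_j(e)}{4\lambda_j}.$$

These functions are continuous on $K$. Indeed, $H_j$, $\nu$ and $L$ vary continuously with $m$. The null space of $L$ does not depend on $m$: it is trivial for $j=0$ and consists of the constants for $j=1$. So the positive eigenvalues of $L$ are bounded away from zero on $K$. As $\nabla_j$ annihilates the null space, $\nabla h_s^x$ decays exponentially in $s$, uniformly on $K$. Since $\sigma_s^x\ge2$, dominated convergence applies.

By the proposition, $Z(m)=1+\sum_em_eb_e(m)\le3$. Hence
$$m\longmapsto\Big\langle\frac{m_eb_e(m)+1/|E|}{Z(m)}:e\in E\Big\rangle$$
is a continuous map from $K$ to itself, and it has a fixed point. There we have $m_eb_e(m)\le Z(m)m_e$, so $b_e(m)\le3$ for all $e$. This is what Lemma 3.1 requires.

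**Proof of Proposition 3.3.** Let $\Psi(z)=\int_0^z\ln(1+y)\,dy$, so that $0\le\Psi(z)\le z\ln(1+z)$ for $z\ge0$. Fix $x\in X_j$ and write $g_s=P_s(\mathbf 1_x/\nu_x)$.

The functions $H_j\ln(1+g_s)$ and $\ln(1+h_s^x)$ are equal when $j=0$, and they agree on $T$ when $j=1$. Therefore, by (3.1),
$$-\frac d{ds}\sum_y\nu_y\Psi(g_s(y))=\langle Lg_s,\ln(1+g_s)\rangle=\langle\nabla h_s^x,\nabla\ln(1+h_s^x)\rangle\ge2\sum_em_e\frac{|\nabla h_s^x(e)|^2}{\sigma_s^x(e)}.$$
The last step uses $(a-b)(\ln a-\ln b)\ge2(a-b)^2/(a+b)$ for $a,b>0$.

The sum being differentiated is nonnegative, and at $s=0$ it is at most $\ln(1+1/\nu_x)$. Integrate over $s$ and sum over $x$ with weights $\nu_x$. Since $\sum_x\nu_x/2\le1$, concavity of the logarithm gives
$$\sum_em_eI_j(e)\le\sum_x\frac{\nu_x}2\ln\Big(1+\frac1{\nu_x}\Big)\le\ln\Big(1+\frac{|X_j|}2\Big)\le\lambda_j.$$
Finally, by Cauchy–Schwarz and (3.3),
$$\sum_em_eJ_j(e)=\int_0^\infty\sum_x\nu_x\Big(\sum_em_e|\nabla h_s^x(e)|\Big)^2ds\le3\sum_em_eI_j(e).\qquad\square$$

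### Proof of Lemma 3.2.

From now on $j=0$. Thus $\nu=\mu$ on $X_0$, and $L$ is positive definite.

Let $\delta_{it}=\nabla_0^*F_{it}$. Because $t\in T$, we have $\langle\delta_{it},g\rangle=(H_0g)(i)$ for all $g$. So $\delta_{it}=\mathbf 1_i/\mu_i$ if $i\notin T$, and $\delta_{it}=0$ otherwise. In particular every $\delta_{it}$ is *nonnegative*, and so is
$$\delta=\sum_{i,t}D_{it}\delta_{it}=\nabla_0^*F.$$

For a family $a=(a_s)_{s>0}$ of functions on $X_0$, define
$$(Ba)(e)=\int_0^\infty\sum_x\mu_x|\nabla h_s^x(e)|\,a_s(x)\,ds.$$
Suppose that $Q_s$ are matrices with nonnegative entries and $\int_0^\infty P_sQ_s\,ds=L^{-1}$. By (3.2),
$$\Pi_0F_{it}=\nabla_0L^{-1}\delta_{it}=\int_0^\infty\sum_x\mu_x\,(Q_s\delta_{it})(x)\,\nabla h_s^x\,ds.$$
The coefficients $(Q_s\delta_{it})(x)$ are nonnegative. Taking absolute values and summing over the requests gives
$$\Lambda_0\le Ba,\qquad\text{where }a_s=Q_s\delta.\tag{3.6}$$

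To estimate $Ba$ for any real or complex family $a$, put
$$S=\int_0^\infty|a_s|^2ds,\qquad A=\int_0^\infty P_s(|a_s|^2)\,ds,$$
and let $A=0$ on $T$. For $e=(v,w)$, Cauchy–Schwarz, (3.2) and Lemma 3.1 give
$$|Ba(e)|^2\le I_0(e)\int_0^\infty\sum_x\mu_x\sigma_s^x(e)|a_s(x)|^2ds\le12\lambda_0\big(A(v)+A(w)+2\|S\|_1\big).\tag{3.7}$$

**The case $p\le2$.** Take $Q_s=2P_s$. For an arbitrary $Y:E\to\mathbb C$, define $WY=Ba$ with $a_s=P_s\nabla_0^*Y$. The operator $W$ is *linear*, and (3.6) says that $\Lambda_0\le2WF$.

By (3.2), $|WY|\le N_0|Y|$. So $\|W\|_{1\to1}\le12\lambda_0$ by (3.4). For the same family $a$, (3.5) gives
$$\|A\|_1\le\|S\|_1=\int_0^\infty\|P_s\nabla_0^*Y\|_2^2\,ds=\tfrac12\|\Pi_0Y\|_2^2\le\tfrac12\|Y\|_2^2.$$
Summing (3.7) with weights $m_e$, we get $\|W\|_{2\to2}^2\le18\lambda_0$. This settles $p=2$. For $p<2$, Fact 2.4(a) yields
$$\|W\|_{p\to p}^p\le(12\lambda_0)^{2-p}(18\lambda_0)^{p-1}\le18\lambda_0.$$
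In both cases $\|\Lambda_0\|_p^p\le72\lambda_0\|F\|_p^p$.

**The case $p>2$.** Take $Q_s=(s\ln2)^{-1}\int_0^sP_u\,du$. This is admissible, because
$$\int_0^\infty P_sQ_s\,ds=\frac1{\ln2}\int_0^1\!\!\int_0^\infty P_{(1+z)s}\,ds\,dz=L^{-1}.$$
Let $a_s=Q_s\delta$ and $g=L^{-1/2}\delta$. We will prove the three estimates
$$S\le14g^2\quad\text{pointwise},\tag{3.8}$$
$$\|A\|_{p/2}\le C\|S\|_{p/2},\tag{3.9}$$
$$\|g\|_p\le C\|F\|_p.\tag{3.10}$$

These suffice. By the definition of $\mu$, the function $e\mapsto A(v)+A(w)$ has $L_{p/2}$-norm at most $2\|A\|_{p/2}$. Also $\|S\|_1\le2\|S\|_{p/2}$, as $\mu$ has total weight $2$. So (3.6) and (3.7) give
$$\|\Lambda_0\|_p^2\le12\lambda_0\big(2\|A\|_{p/2}+4\|S\|_{p/2}\big)\le C\lambda_0\|F\|_p^2,$$
which is the assertion of the lemma.

**Proof of (3.8).** We have $\sqrt\pi\,g=\int_0^\infty u^{-1/2}P_u\delta\,du$, and the integrand is nonnegative. Since $1/s\le(su)^{-1/2}$ for $u\le s$,
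$$0\le\sqrt s\,a_s\le\frac{\sqrt\pi}{\ln2}\,g.$$
Exchanging the order of integration gives
$$\int_0^\infty\frac{a_s}{\sqrt s}\,ds=\frac1{\ln2}\int_0^\infty P_u\delta\int_u^\infty s^{-3/2}\,ds\,du=\frac{2\sqrt\pi}{\ln2}\,g.$$
Multiplying the two bounds, $S\le2\pi g^2/(\ln2)^2\le14g^2$.

**Proof of (3.9).** As $\delta\ge0$, the function $sa_s$ is nondecreasing in $s$. So $a_s\le2a_u$ for $s\le u\le2s$, and hence $a_s^2\le\frac4s\int_s^{2s}a_u^2\,du$. For any $\varphi\ge0$ on $X_0$,
$$\langle A,\varphi\rangle=\int_0^\infty\langle a_s^2,P_s\varphi\rangle\,ds\le\int_0^\infty\Big\langle a_u^2,\int_{u/2}^u\frac4sP_s\varphi\,ds\Big\rangle du\le8\langle S,\varphi^*\rangle.$$
Apply Hölder's inequality and Fact 2.5 with $\rho=p/(p-2)$, the exponent conjugate to $p/2$. Taking the supremum over $\|\varphi\|_\rho\le1$ proves (3.9).

**Proof of (3.10).** This is the obstacle argument of [11, 2, 13]. Let $\mathcal R=\nabla_0L^{-1/2}$. Then $g=\mathcal R^*F$, so it is enough to show $\|\mathcal R\|_{q\to q}\le C$, where $1<q<2$. The operator $\mathcal R$ is an isometry for the $L_2$-norms. We claim that
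$$m(\{|\mathcal R\varphi|>\tau\})\le2\|\varphi\|_1/\tau\qquad\text{for }\varphi\ge0,\ \tau>0.\tag{3.11}$$
For a signed function, apply (3.11) to its positive and negative parts at level $\tau/2$. This gives the hypothesis of Fact 2.4(b), and hence (3.10).

To prove (3.11), note that
$$L^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(\mathrm{Id}-P_s)\,s^{-3/2}\,ds.$$
So the positive definite operator $L^{1/2}$ has nonpositive off-diagonal entries, and $L^{1/2}\mathbf 1\ge0$. Let $\xi$ minimize
$$\tfrac12\langle\xi,L^{1/2}\xi\rangle-\langle\varphi-\tau\mathbf 1,\xi\rangle$$
subject to $\xi\ge0$. Put $U=\{\xi>0\}$ and $\psi=\varphi-L^{1/2}\xi$.

The optimality conditions say that $\psi\le\tau$, with equality on $U$. Outside $U$ we have $L^{1/2}\xi\le0$. Hence $0\le\psi\le\tau$ everywhere, and
$$\tau\mu(U)\le\|\psi\|_1=\|\varphi\|_1-\langle\xi,L^{1/2}\mathbf 1\rangle\le\|\varphi\|_1.$$

Now $\mathcal R\varphi=\mathcal R\psi+\nabla_0\xi$. The second term is supported on the edges that meet $U$, whose total weight is at most $\mu(U)\le\|\varphi\|_1/\tau$. By Chebyshev's inequality, the edges with $|\mathcal R\psi|>\tau$ have weight at most $\|\psi\|_2^2/\tau^2\le\|\varphi\|_1/\tau$. This proves (3.11), and with it Lemma 3.2. $\square$

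## 4 Nothing oblivious does better

We now prove Theorem 2.3. We first allow integer resistances, and reduce to unit resistances at the end.

Let $G$ consist of the hypercube $\{-1,1\}^d$ and a target $t$ adjacent to all its vertices. A cube edge has *type $i$* if its endpoints differ in coordinate $i$. The edges at $t$ have *type $0$*. An edge of type $i$ gets resistance $r_i$, where
$$r_0=\lceil d^p\rceil,\qquad r_i=\lceil(d/i)^p\rceil\quad(1\le i\le d).$$

The demand is random. Let $\varepsilon_i=\min\{1,\,8/((p-1)i)\}$, and choose $\theta_1,\dots,\theta_d$ independently as follows.

- If $p\le2$, then $\theta_i$ takes each of the values $\pm1$ with probability $\varepsilon_i/2$, and is $0$ otherwise.
- If $p>2$, then $\theta_i$ takes each of the values $\pm\sqrt{\varepsilon_i}$ with probability $1/2$.

In both cases $\theta_i$ is symmetric, $|\theta_i|\le1$, $\mathbb E\,\theta_i^2=\varepsilon_i$ and $\mathbb E|\theta_i|^p=\varepsilon_i^\gamma$. The demand at a cube vertex $x$ is
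$$D_x=\prod_{i=1}^d(1+\theta_ix_i)\ge0.$$
For $p\le2$ this is a multiple of the indicator of a random subcube, as in [8]. Let $\alpha_i=\mathbb E(1+\theta_i)^p\ge1$ and $M=\alpha_1\cdots\alpha_d$. By symmetry, $\mathbb E D_x^p=M$ for every $x$.

Fix an oblivious algorithm, and let $\mathrm{ALG}$ be its cost under $D$. We will show that
$$\mathbb E\,\mathrm{OPT}=O(d^{1-\gamma})\cdot2^dM,\tag{4.1}$$
$$\mathbb E\,\mathrm{ALG}=\Omega(d)\cdot2^dM.\tag{4.2}$$
Together these imply that the competitive ratio is $\Omega(d^\gamma)$.

To deduce the theorem, replace each edge of resistance $r$ by a path of $r$ unit edges. A flow between original vertices is constant along such a path, so no cost changes. The new graph has $O(d^{p+1}2^d)$ vertices. For large $n$, take the largest $d$ for which it has at most $n$ vertices, so that $d=\Theta(\log n)$. Attach the remaining vertices to $t$ as leaves with zero demand. For bounded $n$ there is nothing to prove, since every competitive ratio is at least $1$.

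**Proof of (4.1).** We first estimate the products of the $\alpha_i$. On $[0,1)$ the function $\frac12((1+z)^p+(1-z)^p)$ has second derivative at least $p(p-1)/2$, because one of the numbers $(1\pm z)^{p-2}$ is at least $1$. At $z=0$ it has value $1$ and derivative $0$. Hence
$$\alpha_i\ge1+p(p-1)\varepsilon_i/4.$$
The right side equals $1+2p/i$ once $i\ge8/(p-1)$. It follows that $\ln\alpha_i\ge2p/i-C/i^2$ for all $i\ge1$. Summing, $\alpha_i\cdots\alpha_d=\Omega((d/i)^{2p})$, that is,
$$\alpha_1\cdots\alpha_{i-1}\le CM(i/d)^{2p}\qquad(1\le i\le d).\tag{4.3}$$
For $i=1$ this reads $1\le CMd^{-2p}$.

Let $D_x^{(i)}=\prod_{l\le i}(1+\theta_lx_l)$, with $D_x^{(0)}=1$. From each cube vertex $x$, send one unit directly to $t$. Along the edge of type $i\ge1$ at $x$, send
$$D_x^{(i)}-D_x^{(i-1)}=\theta_ix_iD_x^{(i-1)}$$
units away from $x$. This amount changes sign when $x_i$ is flipped, so the two endpoints prescribe the same flow. The net outflow at $x$ telescopes to $D_x$.

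Decompose this flow into paths ending at $t$ and cycles, and discard the cycles. The result is a routing of $D$ whose load on each edge is at most the absolute value of the flow there. By independence and (4.3),
$$\mathbb E\,\mathrm{OPT}\le2^d\Big(r_0+\sum_{i=1}^dr_i\,\varepsilon_i^\gamma\,\alpha_1\cdots\alpha_{i-1}\Big)\le C2^dMd^{-p}\Big(1+\sum_{i=1}^di^{p-\gamma}\Big).$$
Since $p>\gamma$, the last expression is $O(d^{1-\gamma})\cdot2^dM$.

**Proof of (4.2).** We give each source a potential that its flow must descend. For $1\le i\le d$, define $\beta_i$ by
$$\mathbb E\big[(1-\theta_i)(1+\theta_i)^{p-1}\big]=\alpha_i(1-\beta_i).$$
The left side is nonnegative, so $\beta_i\le1$. By symmetry,
$$\alpha_i\beta_i=2\,\mathbb E\big[\theta_i(1+\theta_i)^{p-1}\big]=\mathbb E\Big[|\theta_i|\big((1+|\theta_i|)^{p-1}-(1-|\theta_i|)^{p-1}\big)\Big].$$
On $[0,1]$ we have $0\le(1+z)^{p-1}-(1-z)^{p-1}\le Cz$. Hence $\beta_i\ge0$ and $\beta_i=O(\varepsilon_i)=O(1/i)$. Put $\beta_0=1$. As $p(q-1)=q$, our choice of resistances gives
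$$r_i^{1-q}\beta_i^q\le Cd^{-q}\qquad(0\le i\le d).\tag{4.4}$$

Set $D_t=0$. For a source $x$ and a vertex $y$, let $\varphi_x(y)=\mathbb E[D_xD_y^{p-1}]$. Then $\varphi_x(t)=0$, and for $y$ in the cube, independence and symmetry give
$$\varphi_x(y)=M\prod_{i:\,x_i\ne y_i}(1-\beta_i).$$
For an edge $e=\{y,z\}$ of type $i$, define the random weight $\omega_e=\beta_i(D_y^{p-1}+D_z^{p-1})$. One of the values $\varphi_x(y)$, $\varphi_x(z)$ is $1-\beta_i$ times the other, also when $i=0$. Therefore
$$|\varphi_x(y)-\varphi_x(z)|\le\beta_i\big(\varphi_x(y)+\varphi_x(z)\big)=\mathbb E[D_x\omega_e].$$

Let $f_x$ be the algorithm's unit flow from $x$ to $t$. By (2.1),
$$M=\varphi_x(x)-\varphi_x(t)\le\sum_e|f_x[e]|\;\mathbb E[D_x\omega_e].$$
The algorithm is oblivious, so $f_x$ does not depend on $\theta$ and can be moved inside the expectation. Sum over $x$ and apply Hölder's inequality:
$$2^dM\le\mathbb E\sum_e\mathrm{load}(e)\,\omega_e\le(\mathbb E\,\mathrm{ALG})^{1/p}\Big(\sum_er_e^{1-q}\,\mathbb E\,\omega_e^q\Big)^{1/q}.$$

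Since $(p-1)q=p$, an edge of type $i$ has $\mathbb E\,\omega_e^q\le2^q\beta_i^qM$. There are at most $2^d$ edges of each of the $d+1$ types. By (4.4), the last sum is at most $C2^dMd^{1-q}$. Using $(p-1)(q-1)=1$, we conclude that
$$\mathbb E\,\mathrm{ALG}\ge\frac{(2^dM)^p}{(C2^dMd^{1-q})^{p-1}}=\Omega(d)\cdot2^dM.\qquad\square$$

## 5 Conclusions

For every fixed $p>1$, the worst-case price of obliviousness with one target and latencies $r_ex^{p-1}$ is $\Theta((\log n)^{\max\{1,p/2\}})$, and a single electrical network attains it. The same order holds for $k$ prescribed targets as long as $\log k=O((\log n)^{\max\{1/p,1/2\}})$. For linear latencies, the naïve algorithm is optimal up to a constant factor throughout this range.

Three questions remain. For larger $k$, we do not know whether a different algorithm can reduce the term $\log^pk$. We have not optimized the dependence of the constants on $p$, so our results do not determine the ratio when $p$ grows with $n$. Finally, for $p\ne2$ our algorithm differs from the one in which each source uses its own minimum-cost flow, and we have not determined the ratio of the latter.
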